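\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},topsep=4pt,itemsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Md}{\mathbb M_d}
\newcommand{\GLd}{\mathrm{GL}_d(\mathbb R)}
\newcommand{\Od}{\mathrm O_d}
\newcommand{\PD}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ind}{\operatorname{ind}}
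\newcommand{\sym}{\operatorname{sym}}
\newcommand{\pol}{\operatorname{pol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp observation thresholds for entropic selection in deep linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many entries of a real $d\times d$ matrix must be observed before the Boltzmann entropy of the deep linear network can select the others. Trevi\~no showed that the free energy of every underdetermined linear sensing problem is unbounded below, and that diagonal completion has only saddles.

At every depth $N>2$ the answer is $d(d+1)/2$. With fewer entries, almost every orbit of the free-energy flow is unbounded, whatever the pattern, data and temperature. When the upper triangle is observed, an open set of data has an exponentially stable equilibrium, at which the entropy fixes all $\binom d2$ missing entries. More precisely, for $d\leq m\leq d(d+1)/2$, the least unstable dimension possible with $m$ observed entries is $d(d+1)/2-m$.

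For general linear measurements, the equilibria satisfy the Morse inequalities of the set of invertible matrices in the span of the measurements. In particular, a completion problem has an equilibrium exactly when its pattern contains a perfect matching. We also characterize the problems for which the free energy has a minimizer on one component of $\GLd$, or equivalently for which every orbit in that component converges. The largest possible number of unobserved directions is then zero for odd $d$, and is the Radon--Hurwitz number $\rho(d)$ for even $d$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In a deep linear network the matrix being learned is a product $W=W_N\cdots W_1$. If the factors start balanced, training moves $W$ along a gradient flow for a Riemannian metric $g^N$ \cite{ACH,BRTW}. Menon and Yu computed the logarithmic volume $S_N(W)$ of the set of balanced factorizations of $W$ \cite{MY}. Together with a loss $E$ and an inverse temperature $\beta>0$, this entropy defines a free energy and a flow on $\GLd$:
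\begin{equation}\label{eq:flow}
F_\beta=E-\frac1\beta S_N,\qquad \dot W=-\operatorname{grad}_{g^N}F_\beta(W).
\end{equation}
Menon suggested that the entropy might choose among the minimizers of a degenerate loss \cite[Section 14]{Men}.

Trevi\~no tested this suggestion on the sensing losses
\begin{equation}\label{eq:loss}
E(W)=\tfrac12\|\cL W-y\|^2,
\end{equation}
and obtained two negative results \cite{Tre}. First, $\inf_{\GLd}F_\beta=-\infty$ as soon as the linear map $\cL$ has a kernel. Second, if one observes the diagonal, with target values $1$, then the flow has $2^d$ equilibria, all with $\binom d2$ unstable directions, and almost every orbit is unbounded.

The first result concerns the global infimum. A gradient flow, however, can stop at a local minimum, and it never changes the sign of $\det W$. The second result concerns one very sparse pattern. We therefore ask:
\begin{quote}
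\emph{How much of a matrix must be observed before the free-energy flow can stably select the rest?}
\end{quote}
For entrywise observations, slightly more than half of the matrix is necessary, and that amount can suffice. If every orbit with a given sign of the determinant is required to converge, the answer is governed by the number of independent vector fields on a sphere.

\subsection{Main results}

Throughout, $d\geq2$ and $N>2$ are integers, and
\[
n=\binom d2,\qquad c_N=1-\frac1N.
\]
The space $\Md$ of real $d\times d$ matrices carries the Frobenius inner product. In \eqref{eq:loss} we assume without loss of generality that $\cL$ is onto, and we write $K=\ker\cL$.

A \emph{pattern} is a set $\Omega$ of matrix positions. The associated completion problem has $\cL=\Pi_\Omega$, the orthogonal projection onto the space $\R^\Omega$ of matrices supported in $\Omega$. For a set $I$ of rows, or of columns, $\Omega_I$ is the part of $\Omega$ lying in $I$. The upper triangle is $T=\{(i,j):i\leq j\}$.

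The \emph{index} $\ind W$ of an equilibrium is the dimension of its unstable space. A \emph{sink} is a hyperbolic equilibrium of index zero.

\begin{theorem}\label{thm:threshold}
The following statements hold for matrix completion.
\begin{enumerate}
\item For all $\Omega$, $y$ and $\beta$, every equilibrium satisfies
\begin{equation}\label{eq:index-bound}
\ind W\geq\binom{|I|+1}2-|\Omega_I|
\end{equation}
for each set $I$ of rows or of columns. In particular, if $|\Omega|<d(d+1)/2$, then every equilibrium is unstable and almost every orbit is unbounded.

\item Suppose $\Omega\supset T$, and let $\beta_0>0$. For all $y$ in a nonempty open set, the flow has a sink $W_\beta$ for every $\beta\geq\beta_0$. As $\beta\to\infty$, these sinks converge to an invertible exact completion that is a nondegenerate local maximum of $S_N$ among all exact completions.

\item Let $d\leq m\leq d(d+1)/2$ and $\beta>0$. There is a pattern with $m$ entries that has, for a nonempty open set of data, a hyperbolic equilibrium of index exactly $d(d+1)/2-m$.
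\end{enumerate}
\end{theorem}

Data with a sink can be written down. For $\Omega=T$, fix any nonzero real numbers $\eta_{ij}$ and put
\begin{equation}\label{eq:data}
y_{ij}=\eta_{ij}\,\eps^{-(d+i-j)^2},\qquad i\leq j.
\end{equation}
For each sufficiently small $\eps>0$, there is a sink at all sufficiently large $\beta$.

The next result counts equilibria for an arbitrary $\cL$. Let
\[
X=K^\perp\cap\GLd
\]
be the set of invertible matrices in the span of the measurements, and let $b_j$ denote Betti numbers over any fixed field.

\begin{theorem}\label{thm:count}
Let $\cG$ be one of the two components of $\GLd$, and let $\beta>0$.
\begin{enumerate}
\item For every $y$, there are at least $b_0(X\cap\cG)$ equilibria in $\cG$, and every equilibrium has index at most $n$. If $X\cap\cG$ is empty, then $\cG$ contains no equilibrium and all its orbits are unbounded.

\item For almost every $y$, all equilibria are hyperbolic. Whenever they are, they are finite in number and
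\begin{equation}\label{eq:morse}
\sum_{\text{equilibria }W\in\cG}t^{\,n-\ind W}
=\sum_j b_j(X\cap\cG)\,t^j+(1+t)\,q(t),
\end{equation}
where $q$ is a polynomial with nonnegative integer coefficients.
\end{enumerate}
\end{theorem}

For the diagonal pattern, $X$ is a union of $2^d$ orthants. This is the source of the number $2^d$ in \cite{Tre}; see Corollary~\ref{cor:patterns}.

Write $d=2^{4a+b}d'$ with $d'$ odd and $0\leq b\leq3$. The Radon--Hurwitz number is $\rho(d)=8a+2^b$.

\begin{theorem}\label{thm:global}
Fix $\cL$, $y$, $\beta$ and a component $\cG$ of $\GLd$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $F_\beta$ is bounded below on $\cG$.
\item $F_\beta$ attains its infimum on $\cG$.
\item Every orbit in $\cG$ converges to an equilibrium.
\item Almost every orbit in $\cG$ is bounded.
\item Every nonzero matrix in $K$ belongs to the other component of $\GLd$.
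\end{enumerate}
An operator with these properties and $\dim K=k\geq1$ exists if and only if $d$ is even and $k\leq\rho(d)$.

If these properties hold and $\cL W=y$ has a solution in $\cG$, then the minimizers of $F_\beta|_\cG$ stay bounded as $\beta\to\infty$, and their limit points maximize $S_N$ over the solutions in $\overline\cG$.
\end{theorem}

\subsection{Mechanism and proof strategy}

The simplest selected completion occurs in width two. Consider
\[
W(x)=\begin{pmatrix}1&\delta\\x&1\end{pmatrix},\qquad 0\leq x\leq1/\delta,
\]
with $\delta>0$ small and $x$ unobserved. The entropy is bounded at $x=0$ and close to $c_N\log(1/\delta)$ at $x=1/\delta$. At that endpoint $W(x)$ becomes singular, and the derivative of the entropy tends to $-\infty$. There is therefore an interior maximum. The drift toward large entries is stopped by the repulsion from the singular matrices.

In higher width we prescribe the entropy gradient $P=S_N'(W)$, which at an equilibrium is supported in $\Omega$, and solve for $W$. We give the entries of $P$ widely different sizes. The product of its $k$ largest singular values is then dominated by one $k$-edge matching $M_k\subset\Omega$. Each position that lies in some $M_k$ but not in $M_d$ removes one unstable direction. The matchings with $k<d$ offer $1+\cdots+(d-1)=n$ positions, and there are $n$ directions to remove. So we need them to be disjoint, and the diagonals of the triangle achieve this.

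The lower bound comes from an explicit $n$-dimensional space on which the entropy Hessian is positive. On that space, one observed entry in each row is redundant.

For Theorems~\ref{thm:count} and~\ref{thm:global} we minimize $F_\beta$ over the positive factor in the polar decomposition. What remains is a function on an open subset of the orthogonal group, and that subset has the homotopy type of $X$.

\subsection{Relation to prior work and scope}

The closest work is \cite{Tre}. We use its Hessian formula and growth estimates, and we adapt its argument for repulsion from the singular matrices. Its expression of the entropy through exterior powers suggested our construction. Our results are consistent with its theorems, since the infimum over all of $\GLd$ is $-\infty$ in each of our underdetermined examples. Chen, Kotwal and Menon proved the concavity theorem on which we rely, and determined the equilibria for a class of losses depending only on singular values \cite{CKM}. We know of no earlier example of a sink for an underdetermined completion problem. Portilheiro, Liebana, Saxe and Orbanz study a different entropy, obtained by renormalizing the volume of the whole noncompact fiber \cite{PLSO}. Our results concern the balanced entropy and the deterministic flow \eqref{eq:flow} only.

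Several tools are borrowed. The link between singular values of graded matrices and optimal matchings is standard in max-plus algebra \cite{DD,Hoo}. Eliminating the convex variables of a functional is a classical reduction; see \cite{Ama}. The homotopy equivalence of Section~\ref{sec:count} is in the spirit of the convex duality used for systems of quadratic inequalities \cite{AL}. The bound $\rho(d)$ for spaces of nonsingular matrices rests on Adams's theorem \cite{Ada,ALP}.

\section{The entropy and the free-energy flow}\label{sec:setup}

\subsection{Known properties of the entropy}

Let $W=U\diag(\sigma)V^T$ with $\sigma_1\geq\cdots\geq\sigma_d>0$. Up to an additive constant, the entropy is $S_N(W)=\cS(\sigma)$, where
\begin{equation}\label{eq:entropy}
\cS(\sigma)=\frac12\sum_{i<j}\log a_{ij},\qquad
a_{ij}=\sum_{l=0}^{N-1}\sigma_i^{2(N-1-l)/N}\sigma_j^{2l/N}.
\end{equation}
Primes denote Euclidean gradients. The flow is $\dot W=-\cA_W(F_\beta'(W))$, with
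\[
\cA_W(P)=\sum_{k=1}^N(WW^T)^{\frac{N-k}N}P\,(W^TW)^{\frac{k-1}N}.
\]
If $u_i$ and $v_j$ are the columns of $U$ and $V$, then $\cA_W(u_iv_j^T)=a_{ij}u_iv_j^T$ for all $i,j$. Thus $\cA_W$ is positive definite, and
\[
4S_N(W)=\log\det\cA_W-2c_N\log|\det W|-d\log N.
\]
In particular $S_N$ is real analytic on $\GLd$, and $S_N'$ is semialgebraic. Formula \eqref{eq:entropy} gives $S_N(tW)=S_N(W)+nc_N\log t$ for $t>0$. It also extends $S_N$ continuously to a map $\Md\to[-\infty,\infty)$, equal to $-\infty$ exactly in corank at least two.

\begin{proposition}[{\cite{CKM,Tre}}]\label{prop:known}
Put $g_i=\partial_i\cS(\sigma)$.
\begin{enumerate}
\item Every $g_i$ is positive, and $S_N'(W)=U\diag(g)V^T$.

\item For $H\in\Md$, let $\widetilde H=U^THV$ have diagonal $h\in\R^d$. Then
\[
D^2S_N(W)[H,H]=h^T\nabla^2\cS\,h
+\frac12\sum_{i<j}\Bigl[A_{ij}(\widetilde H_{ij}+\widetilde H_{ji})^2
+B_{ij}(\widetilde H_{ij}-\widetilde H_{ji})^2\Bigr],
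\]
where $\nabla^2\cS\prec0$ and
\[
A_{ij}=\frac{g_i-g_j}{\sigma_i-\sigma_j}<0,\qquad
B_{ij}=\frac{g_i+g_j}{\sigma_i+\sigma_j}>0.
\]
At $\sigma_i=\sigma_j$, the coefficient $A_{ij}$ is defined by continuity and is still negative.

\item One has $S_N(W)\leq C+nc_N\log(1+\|W\|)$. If $W_0\in\GLd$ and $H\neq0$, then $S_N(W_0+tH)\to\infty$ as $t\to\infty$.

\item If $\sigma_d\to0$ while the other singular values stay in a compact subset of $(0,\infty)$, then $g_d\asymp\sigma_d^{2/N-1}$, uniformly.
\end{enumerate}
\end{proposition}

The inequality $\nabla^2\cS\prec0$ is \cite[Theorem 1.9]{CKM}. The other statements are Lemmas 3.5, 4.3, 6.1, 7.1 and 7.2, Corollary 3.3 and Proposition 3.6 of \cite{Tre}.

Write $\cH_W$ for $D^2S_N(W)$, viewed as a self-adjoint operator on $\Md$. By (ii),
\begin{equation}\label{eq:signature}
\cH_W\text{ is invertible, with $n$ positive and $n+d$ negative eigenvalues.}
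\end{equation}

\subsection{Bounded orbits}

At an equilibrium the linearized flow is $-\cA_WD^2F_\beta$, which is similar to $-\cA_W^{1/2}D^2F_\beta\,\cA_W^{1/2}$. Hence $\ind W$ is the Morse index of $F_\beta$ at $W$, and $W$ is hyperbolic exactly when it is a nondegenerate critical point. The next lemma carries the dynamical facts of \cite[Sections 9--10]{Tre} over to a general $\cL$.

\begin{lemma}\label{lem:dynamics}
For every loss \eqref{eq:loss} and every $\beta>0$:
\begin{enumerate}
\item Orbits exist in $\GLd$ for all $t\geq0$, and each bounded orbit converges to an equilibrium in its component.
\item The initial conditions whose orbits converge to equilibria of positive index form a Lebesgue null set.
\item The set of equilibria is semialgebraic, and $F_\beta$ has finitely many critical values.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $R(W)=\sum_i\sigma_i^{2/N}$ satisfies $\cA_W(R')=2W$. By homogeneity, $\ip{S_N'(W)}W=nc_N$. Therefore
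\[
\dot R=-2\ip{\cL W-y}{\cL W}+\frac{2nc_N}\beta
\leq\frac{\|y\|^2}2+\frac{2nc_N}\beta,
\]
and $W(t)$ is bounded on bounded time intervals.

Consider any interval $[0,t_*)$, finite or not, on which $W(t)$ is bounded. Since $F_\beta$ decreases and $E\geq0$, we have $S_N(W(t))\geq-\beta F_\beta(W(0))$. Thus $\sigma_{d-1}$ stays away from zero. Whenever $\sigma_d$ is below a suitable fixed positive number, it is simple and
\[
\dot\sigma_d=a_{dd}\bigl(\beta^{-1}g_d-u_d^TE'(W)v_d\bigr)>0,
\]
by Proposition~\ref{prop:known}(iv). So the orbit stays in a compact subset of $\GLd$ on $[0,t_*)$. This gives global existence. It also gives convergence of bounded orbits, by {\L}ojasiewicz's theorem that precompact orbits of analytic gradient flows converge \cite{Loj}.

By the center-stable manifold theorem \cite{HPS}, an equilibrium of positive index has an open neighborhood in which the points that never leave lie in a submanifold of positive codimension. Countably many such neighborhoods cover these equilibria. The time-$k$ maps, $k\in\mathbb N$, are local diffeomorphisms, so they pull null sets back to null sets. This proves (ii).

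Finally, $\{F_\beta'=0\}$ is semialgebraic. It is thus a finite union of connected smooth manifolds, and $F_\beta$ is constant on each of them.
\end{proof}

\section{Too few observed entries force instability}\label{sec:lower}

\begin{lemma}[Ascending directions]\label{lem:ascending}
Let $W\in\GLd$ and $P=S_N'(W)$. Then $\cH_W$ is positive definite on the space $\{ZP^{-T}:Z^T=-Z\}$.
\end{lemma}

\begin{proof}
In the variables $\log\sigma_i$, each $\log a_{ij}$ is the logarithm of a sum of exponentials of linear functions. Thus $\cS$ is convex and symmetric in these variables, and its partial derivatives $\sigma_ig_i$ are ordered in the same way as the $\sigma_i$. Consequently
\[
A_{ij}+B_{ij}=\frac{2(\sigma_ig_i-\sigma_jg_j)}{\sigma_i^2-\sigma_j^2}\geq0,
\]
and the inequality persists at $\sigma_i=\sigma_j$ by continuity.

Let $H=ZP^{-T}$ and $Z'=U^TZU$. Since $P^{-T}=U\diag(g)^{-1}V^T$, we have $\widetilde H_{ij}=Z'_{ij}/g_j$. The diagonal of $\widetilde H$ vanishes, so
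\begin{align*}
D^2S_N(W)[H,H]
&=\frac12\sum_{i<j}(Z'_{ij})^2
\left[A_{ij}\Bigl(\frac1{g_j}-\frac1{g_i}\Bigr)^2+B_{ij}\Bigl(\frac1{g_j}+\frac1{g_i}\Bigr)^2\right]\\
&\geq\sum_{i<j}\frac{2B_{ij}}{g_ig_j}(Z'_{ij})^2.
\end{align*}
This is positive for $Z\neq0$.
\end{proof}

\begin{proposition}[Index bound]\label{prop:lower}
Suppose $S_N'(W)\in\R^\Omega$, and let $I$ be a set of rows or of columns. Then $\cH_W$ is positive definite on a subspace of $K=\ker\Pi_\Omega$ of dimension at least $\binom{|I|+1}2-|\Omega_I|$. In particular, every equilibrium satisfies \eqref{eq:index-bound}.
\end{proposition}

\begin{proof}
By transposition we may assume that $I$ is a set of rows. Put $P=S_N'(W)$. Consider the matrices $H=ZP^{-T}$ with $Z$ antisymmetric and supported in $I\times I$. They form a space of dimension $\binom{|I|}2$, and they vanish outside the rows in $I$. For $i\in I$,
\begin{equation}\label{eq:redundant}
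\sum_{j:(i,j)\in\Omega}H_{ij}P_{ij}=(HP^T)_{ii}=Z_{ii}=0.
\end{equation}
Since $P$ is invertible, each row $i\in I$ has a position $(i,j_i)\in\Omega$ where $P$ is nonzero. Require $H$ to vanish at the other $|\Omega_I|-|I|$ positions of $\Omega_I$. By \eqref{eq:redundant} it then vanishes at every $(i,j_i)$ too, so $H\in K$. The resulting subspace has dimension at least $\binom{|I|}2+|I|-|\Omega_I|$, and Lemma~\ref{lem:ascending} applies to it.

At an equilibrium, $S_N'(W)=\beta(\Pi_\Omega W-y)\in\R^\Omega$. On $K$ the quadratic form $D^2F_\beta$ equals $-\beta^{-1}D^2S_N$, which gives \eqref{eq:index-bound}.
\end{proof}

\section{The entropy can select a missing triangle}\label{sec:construction}

\subsection{Inverting the entropy gradient}

We first solve $S_N'(W)=P$ when the singular values of $P$ are well separated. Put $\theta_i=2/N$ for $i<d-1$, and $\theta_{d-1}=2/(N-2)$.

\begin{lemma}\label{lem:inverse}
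There are $\delta\in(0,1)$ and functions $p_1,\ldots,p_d$, analytic near $0\in\R^{d-1}$ and satisfying $p_i(0)=c_N(d-i)$, with the following property. Let $g\in(0,\infty)^d$ have $g_i/g_{i+1}<\delta$ for all $i<d$, and set
\[
s_i=(g_i/g_{i+1})^{\theta_i},\qquad \sigma_i=p_i(s)/g_i.
\]
Then $\sigma_1>\cdots>\sigma_d>0$ and $\nabla\cS(\sigma)=g$.
\end{lemma}

\begin{proof}
For an arbitrary positive vector $\sigma$, put $r_i=(\sigma_{i+1}/\sigma_i)^{2/N}$, and $r_{ij}=r_i\cdots r_{j-1}$ for $i<j$. Then $a_{ij}=\sigma_i^{2c_N}(1+r_{ij}+\cdots+r_{ij}^{N-1})$. Differentiating \eqref{eq:entropy} gives
\begin{equation}\label{eq:pi}
\sigma_i\partial_i\cS(\sigma)=\pi_i(r):=c_N(d-i)-\sum_{j>i}\psi(r_{ij})+\sum_{j<i}\psi(r_{ji}),
\end{equation}
where
\[
\psi(x)=\frac1N\,\frac{x+2x^2+\cdots+(N-1)x^{N-1}}{1+x+\cdots+x^{N-1}}.
\]
The functions $\pi_i$ are analytic near $r=0$, and $\pi_i(0)>0$ for $i<d$. Every $r_{jd}$ is divisible by $r_{d-1}$. Hence $\pi_d=r_{d-1}\kappa(r)$, with $\kappa$ analytic and $\kappa(0)=1/N$.

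Define a map $\Phi$ near $0\in\R^{d-1}$ by
\[
\Phi_i(r)=r_i\Bigl(\frac{\pi_i}{\pi_{i+1}}\Bigr)^{\theta_i}\quad(i<d-1),
\qquad
\Phi_{d-1}(r)=r_{d-1}\Bigl(\frac{\pi_{d-1}}\kappa\Bigr)^{\theta_{d-1}}.
\]
Each $\Phi_i$ is $r_i$ times a positive analytic function. So $\Phi$ is a local analytic diffeomorphism that preserves the signs of the coordinates. For small positive $r$ and every $i\leq d-1$,
\begin{equation}\label{eq:Phi}
\Phi_i(r)^{1/\theta_i}=r_i^{N/2}\,\pi_i(r)/\pi_{i+1}(r).
\end{equation}

Let $p_i=\pi_i\circ\Phi^{-1}$. Given $g$ as in the statement, with $\delta$ small, put $r=\Phi^{-1}(s)$ and $\sigma_i=\pi_i(r)/g_i>0$. By \eqref{eq:Phi}, $\sigma_{i+1}/\sigma_i=r_i^{N/2}<1$. Thus \eqref{eq:pi} applies with this $r$, and gives $\partial_i\cS(\sigma)=\pi_i(r)/\sigma_i=g_i$.
\end{proof}

For $P=U\diag(g)V^T$ with $g$ as in the lemma, define $\cW(P)=U\diag(\sigma)V^T$. Note that the singular values $g_i$ of $P$ are listed in increasing order. They are simple, so $\cW$ is a well-defined smooth map on an open set. It satisfies
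\begin{equation}\label{eq:W}
S_N'(\cW(P))=P,\qquad D\cW(P)=\cH_{\cW(P)}^{-1}.
\end{equation}
Since $dg_i=u_i^T(dP)v_i$, we also have
\begin{equation}\label{eq:one-form}
\ip{\cW(P)}{dP}=\sum_i\sigma_i\,dg_i=\sum_ip_i(s)\,d\log g_i.
\end{equation}

\subsection{Graded matrices and optimal matchings}

A \emph{$k$-matching} is a set of $k$ positions in distinct rows and distinct columns. A $d$-matching is \emph{perfect}.

\begin{definition}
A function $w:\Omega\to\mathbb N$ is a \emph{covering weight} if, for each $k=1,\ldots,d$, the pattern $\Omega$ contains a unique $k$-matching $M_k$ of least total weight, and $M_1\cup\cdots\cup M_d=\Omega$.
\end{definition}

Fix a covering weight. For $\eps>0$ and $z\in\R^\Omega$, let $P_\eps(z)\in\R^\Omega$ have entries $\eps^{w_e}z_e$. For $e\in\Omega$, put
\[
\nu_e=(d-1)\mathbf 1_{e\in M_d}-\#\{k<d:e\in M_k\}.
\]

\begin{lemma}[Graded limit]\label{lem:graded}
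Let $z^0\in\R^\Omega$ have no zero coordinate. There is a closed ball about $z^0$ on which, for small $\eps>0$, the map
\[
\omega_\eps(z)=\bigl(\eps^{w_e}\,\cW(P_\eps(z))_e\bigr)_{e\in\Omega}
\]
is defined. As $\eps\to0$, it converges in $C^1$ on that ball to $\omega_0(z)=(c_N\nu_e/z_e)_{e\in\Omega}$.
\end{lemma}

\begin{proof}
Put $M_0=\varnothing$ and $\alpha_k=w(M_k)-w(M_{k-1})$. For $1\leq k<d$, regard $M_{k-1}$ and $M_{k+1}$ as matchings in the bipartite graph of rows and columns. Their symmetric difference has a component that is a path with one more edge from $M_{k+1}$ than from $M_{k-1}$. Exchanging edges along it gives two distinct $k$-matchings of combined weight $w(M_{k-1})+w(M_{k+1})$. Uniqueness of $M_k$ makes this larger than $2w(M_k)$. Hence $\alpha_1<\cdots<\alpha_d$.

Write $\zeta_k(z)=\prod_{e\in M_k}z_e$, with $\zeta_0=1$. The $l$th elementary symmetric function of the squared singular values of $P_\eps$ is the sum of its squared $l\times l$ minors. Therefore
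\[
\det(\lambda I-P_\eps P_\eps^T)
=\sum_{l=0}^d(-1)^l\eps^{2w(M_l)}\bigl(\zeta_l^2+\eps\,\xi_l(\eps,z)\bigr)\lambda^{d-l},
\]
with polynomials $\xi_l$. Substitute $\lambda=\eps^{2\alpha_k}\mu$. The $l$th term then carries the exponent $2w(M_l)+2(d-l)\alpha_k$, which is least exactly for $l=k-1$ and $l=k$. After division by that power of $\eps$, we obtain a polynomial in $(\eps,z,\mu)$ whose value at $\eps=0$ is
\[
\pm\mu^{d-k}\bigl(\zeta_{k-1}^2\mu-\zeta_k^2\bigr).
\]
Its nonzero root is simple and positive. By the implicit function theorem, $P_\eps(z)$ has a singular value $\eps^{\alpha_k}\gamma_k(\eps,z)$, where $\gamma_k$ is positive and analytic near $(0,z^0)$ and
\[
\gamma_k(0,z)=|\zeta_k(z)/\zeta_{k-1}(z)|.
\]
Since the $\alpha_k$ increase strictly, for small $\eps$ these are all the singular values, and the $k$th of them is $g_{d+1-k}$.

Each $s_i$ is now a positive power of $\eps$ times a positive analytic function of $(\eps,z)$. Thus Lemma~\ref{lem:inverse} applies, and $s\to0$ in $C^1$ as a function of $z$. By \eqref{eq:one-form},
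\[
\omega_\eps(z)_e=\sum_{k=1}^dp_{d+1-k}(s)\,\frac{\partial\log\gamma_k}{\partial z_e}
\longrightarrow
\frac{c_N}{z_e}\sum_{k=1}^d(k-1)\bigl(\mathbf 1_{e\in M_k}-\mathbf 1_{e\in M_{k-1}}\bigr)
\]
in $C^1$. Summation by parts identifies the last sum with $\nu_e$.
\end{proof}

\begin{proposition}[Equality in the index bound]\label{prop:equality}
For small $\eps>0$ and all $z$ in the ball of Lemma~\ref{lem:graded}, the matrix $W_*=\cW(P_\eps(z))$ is a nondegenerate critical point of the restriction of $S_N$ to $W_*+K$. The Hessian of this restriction has exactly
\[
\ell=\frac{d(d+1)}2-|\Omega|
\]
positive eigenvalues.
\end{proposition}

\begin{proof}
The point is critical because $S_N'(W_*)=P_\eps(z)\in\R^\Omega=K^\perp$. Put $\cH=\cH_{W_*}$. By \eqref{eq:W} and Lemma~\ref{lem:graded}, the entries of $\cH^{-1}$ in the basis of matrix units satisfy, for $e,f\in\Omega$,
\[
\eps^{w_e+w_f}(\cH^{-1})_{ef}=\frac{\partial(\omega_\eps)_e}{\partial z_f}
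\longrightarrow-\delta_{ef}\,\frac{c_N\nu_e}{z_e^2},
\]
uniformly on the ball. Let $\Lambda=\Omega\setminus M_d$. Since the weight is covering, $\nu_e<0$ on $\Lambda$. Thus $\cH^{-1}$ is positive definite on $\R^\Lambda$ for small $\eps$.

Equivalently, the form $\cH$ is positive definite on $\cH^{-1}\R^\Lambda$. The $\cH$-orthogonal complement of this space is $(\R^\Lambda)^\perp$. By \eqref{eq:signature}, $\cH$ is nondegenerate on $(\R^\Lambda)^\perp$, with $n-|\Lambda|=\ell$ positive eigenvalues there. Since $K\subset(\R^\Lambda)^\perp$, the restriction of the form to $K$ has at most $\ell$ nonnegative eigenvalues. By Proposition~\ref{prop:lower}, with $I$ the set of all rows, it has at least $\ell$ positive ones.
\end{proof}

\subsection{The triangular pattern}

Let $T_k=\{(i,i+d-k):1\leq i\leq k\}$. These $d$ diagonals partition $T$, and $T_k$ is a $k$-matching.

\begin{lemma}\label{lem:triangle}
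The weight $w_{ij}=(d+i-j)^2$ is covering for $T$, with $M_k=T_k$. For every $m$ with $d\leq m\leq d(d+1)/2$, some pattern of size $m$ has a covering weight.
\end{lemma}

\begin{proof}
In any $k$-matching, the row indices sum to at least $\binom{k+1}2$, and the column indices sum to at most $kd-\binom k2$. So the $k$ numbers $d+i-j$ sum to at least $k^2$. By Cauchy--Schwarz their squares sum to at least $k^3$, with equality only if all of them equal $k$. That happens only for $T_k$.

Given $m$, choose $J\subset\{1,\ldots,d-1\}$ with sum $m-d$, and let $\Omega=T_d\cup\bigcup_{k\in J}T_k$. Number its positions $e_0,\ldots,e_{m-1}$, and give $e_l$ the weight $2^mw_{e_l}+2^l$. Distinct matchings now have distinct weights, and strict inequalities between the old weights are preserved. Thus $M_k=T_k$ for $k\in J\cup\{d\}$, and the weight is covering.
\end{proof}

\begin{corollary}[A selected completion]\label{cor:explicit}
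For all small $\eps>0$, the data \eqref{eq:data} have an invertible exact completion that is a nondegenerate local maximum of $S_N$ among exact completions.
\end{corollary}

\begin{proof}
For the triangle, $\nu_e=d-1$ on the main diagonal and $\nu_e=-1$ elsewhere. Put $z_e^0=c_N\nu_e/\eta_e$. Then $\omega_0(z^0)=\eta$, and $D\omega_0(z^0)$ is invertible. The $C^1$ convergence in Lemma~\ref{lem:graded} gives $z_\eps\to z^0$ with $\omega_\eps(z_\eps)=\eta$. This equation says that $\cW(P_\eps(z_\eps))$ completes \eqref{eq:data}. Apply Proposition~\ref{prop:equality}, in which now $\ell=0$.
\end{proof}

\subsection{Passage to positive temperature}

\begin{lemma}\label{lem:persistence}
Let $\Omega$ be any pattern. Let $W_*\in\GLd$ be a nondegenerate critical point of $S_N$ on $W_*+K$, with $\ell$ positive Hessian eigenvalues. There are $\beta_*$ and a neighborhood $\mathcal Y$ of $\Pi_\Omega W_*$ such that, for $y\in\mathcal Y$ and $\beta\geq\beta_*$, the flow has a hyperbolic equilibrium of index $\ell$. As $\beta\to\infty$, it converges to an invertible critical point of $S_N$ on $\{\Pi_\Omega W=y\}$ of the same type as $W_*$.

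For every $t>0$, the same holds for $y\in t\mathcal Y$ and $\beta\geq\beta_*/t^2$.
\end{lemma}

\begin{proof}
With $\tau=1/\beta$, the equilibrium equations are
\[
(I-\Pi_\Omega)S_N'(W)=0,\qquad \Pi_\Omega W-y-\tau\,\Pi_\Omega S_N'(W)=0.
\]
They also hold at $(W,y,\tau)=(W_*,\Pi_\Omega W_*,0)$. There the derivative in $W$ is
\[
H\longmapsto\bigl((I-\Pi_\Omega)\cH_{W_*}H,\ \Pi_\Omega H\bigr),
\]
which is invertible by nondegeneracy. The implicit function theorem gives a smooth solution $W(y,\tau)$.

For $\tau>0$ we have $\beta D^2F_\beta=\beta\Pi_\Omega-\cH_W$. For large $\beta$ its block on $\R^\Omega$ is positive definite, and the Schur complement of that block is $-\cH_W|_K+O(1/\beta)$. This gives hyperbolicity and the index. Finally, the substitution $(W,y,\beta)\mapsto(tW,ty,\beta/t^2)$ multiplies the free energy by $t^2$ and adds a constant.
\end{proof}

\section{Counting the equilibria}\label{sec:count}

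We return to a general operator $\cL$. Let $\PD$ be the cone of positive definite matrices, $\overline\PD$ its closure, and $\Od$ the orthogonal group, whose dimension is $n$. Define
\[
\cU=\{Q\in\Od:K\cap Q\overline\PD=\{0\}\},
\qquad
f(Q)=\inf_{Y\in\PD}F_\beta(QY).
\]
Thus $\cU$ consists of the orthogonal matrices that are not a polar factor of any nonzero element of $K$. It is open, because the unit sphere of $\overline\PD$ is compact.

\subsection{Reduction to the orthogonal group}

\begin{proposition}\label{prop:reduction}
The function $f$ has the following properties.
\begin{enumerate}
\item It equals $-\infty$ outside $\cU$.
\item For $Q\in\cU$ the infimum is attained at a unique $Y(Q)\in\PD$, which depends smoothly on $Q$. For $c\in\R$, the set $\{f\geq c\}$ is a compact subset of $\cU$.
\item The map $Q\mapsto QY(Q)$ is a bijection from the critical points of $f|_\cU$ to those of $F_\beta$. It preserves Morse index and nullity.
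\end{enumerate}
\end{proposition}

\begin{proof}
If $Y=V\diag(\sigma)V^T$, then $QY$ has singular frames $QV$ and $V$. A variation $H=QY_1$ with $Y_1$ symmetric therefore has symmetric $\widetilde H=V^TY_1V$. By Proposition~\ref{prop:known}(ii) and convexity of $E$, the function $Y\mapsto F_\beta(QY)$ has positive definite Hessian on $\PD$.

If $Q\notin\cU$, choose $0\neq Y_1\in\overline\PD$ with $QY_1\in K$. Then $F_\beta(Q(I+tY_1))\to-\infty$ as $t\to\infty$, by Proposition~\ref{prop:known}(iii). This proves (i). A convex function that is unbounded below has no critical point, so $Q\PD$ contains no equilibrium.

If $Q\in\cU$, then $\|\cL(QY)\|\geq c\|Y\|$ on $\overline\PD$ for some $c>0$. The entropy grows at most logarithmically, so the extended function $F_\beta(Q\,\cdot)$ attains its minimum on $\overline\PD$. In corank at least two its value is $+\infty$. Suppose $Y$ has corank one, with unit null vector $v$. Replacing $Y$ by $Y+tvv^T$, for small $t>0$, changes the loss by $O(t)$. It raises the entropy by at least a positive multiple of $t^{2/N}$, by Proposition~\ref{prop:known}(iv). Hence the minimizer lies in $\PD$. Strict convexity gives uniqueness, and the implicit function theorem gives smoothness.

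As an infimum of continuous functions, $f$ is upper semicontinuous on the compact group $\Od$. So $\{f\geq c\}$ is compact, and it lies in $\cU$ by (i).

For (iii), use the polar coordinates $(Q,Y)$ on $\GLd$. The $Y$-derivative of $F_\beta$ vanishes exactly when $Q\in\cU$ and $Y=Y(Q)$, and then the $Q$-derivative is $df(Q)$. At a critical point the $Y$-block of the Hessian is positive definite, and its Schur complement is the Hessian of $f$.
\end{proof}

\subsection{The homotopy type of the reduced domain}

Write $\sym M=(M+M^T)/2$, and let $\pol M=M(M^TM)^{-1/2}$ be the orthogonal polar factor of $M\in\GLd$.

\begin{proposition}\label{prop:homotopy}
For each component $\cG$, the map $\pol$ is a homotopy equivalence from $X\cap\cG$ to $\cU\cap\cG$.
\end{proposition}

\begin{proof}
For $P\in K^\perp$ and $Q\in\Od$ we have
\begin{equation}\label{eq:paired}
\sym(Q^TP)\succ0
\quad\Longrightarrow\quad
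Q\in\cU,\quad P\in X,\quad\det P\det Q>0.
\end{equation}
Indeed, $\ip P{QY}>0$ for every nonzero $Y\in\overline\PD$, so $QY\notin K$. Moreover, the matrices with positive definite symmetric part form a convex set of invertible matrices containing $I$.

Taking $Q=\pol P$ in \eqref{eq:paired} shows that $\pol$ maps $X\cap\cG$ into $\cU\cap\cG$. In the other direction, put $\phi(Q)=E'(QY(Q))\in K^\perp$. Stationarity of $Y(Q)$ gives
\[
\sym\bigl(Q^T\phi(Q)\bigr)=\beta^{-1}S_N'(Y(Q))\succ0.
\]
Hence $\phi$ maps $\cU\cap\cG$ continuously into $X\cap\cG$.

Let $P\in X\cap\cG$ and $Q=\pol P$. Both $P$ and $\phi(Q)$ satisfy the hypothesis of \eqref{eq:paired} with this $Q$, and so does the segment between them. Thus $\phi\circ\pol$ is homotopic to the identity.

Now let $Q\in\cU\cap\cG$, $P=\phi(Q)$ and $C_t=(1-t)Q+tP$. For $0<t\leq1$ we have $\sym(Q^TC_t)\succ(1-t)I$, so all singular values of $C_t$ exceed $1-t$. Write its polar decomposition as $C_t=Q_tY_t$. Then
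\[
t\,\sym(Q_t^TP)=Y_t-(1-t)\sym(Q_t^TQ)\succeq Y_t-(1-t)I\succ0.
\]
By \eqref{eq:paired}, $Q_t\in\cU\cap\cG$. As $Q_t=\pol C_t$ is continuous in $(Q,t)$ for $0\leq t\leq1$, it is a homotopy from the identity to $\pol\circ\phi$.
\end{proof}

\subsection{Morse inequalities}

\begin{proposition}\label{prop:morse}
For each $\beta$ and almost every $y$, all equilibria are hyperbolic. Whenever they are, they are finite in number and \eqref{eq:morse} holds.
\end{proposition}

\begin{proof}
The derivative of $(W,y)\mapsto F_\beta'(W)$ in the direction $(H,\cL H)$ is $-\beta^{-1}\cH_WH$. By \eqref{eq:signature} this map is a submersion, so parametric transversality gives the first claim. A discrete semialgebraic set is finite, which gives the second.

By Proposition~\ref{prop:reduction}, $-f$ is then a Morse function on the $n$-manifold $\cU\cap\cG$, with compact sublevel sets and finitely many critical points. The point corresponding to $W$ has Morse index $n-\ind W$. The Morse inequalities \cite[Section 5]{Mil} and Proposition~\ref{prop:homotopy} yield \eqref{eq:morse}.
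\end{proof}

\begin{corollary}[Completion patterns]\label{cor:patterns}
Let $\beta>0$.
\begin{enumerate}
\item For any data, a pattern has an equilibrium if and only if it contains a perfect matching.
\item For any data, the diagonal pattern has exactly $2^d$ equilibria. All are hyperbolic, of index $n$.
\item For almost all data, the cyclic pattern $\{(i,i),(i,i+1):i\in\mathbb Z/d\}$ has at least $2(2^{d-1}-1)^2$ equilibria of index $n-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\cU\neq\varnothing$, then $f$ attains a maximum there. So equilibria exist exactly when $\cU$, or equivalently $X$, is nonempty. The determinant is not identically zero on $\R^\Omega$ exactly when $\Omega$ contains a perfect matching. This proves (i).

For the diagonal, \eqref{eq:index-bound} gives $\ind W\geq n=\dim\Od$. Every critical point of $f$ is therefore a nondegenerate maximum. The left side of \eqref{eq:morse} is constant, which forces $q=0$. The number of equilibria is thus $b_0(X)=2^d$.

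For the cyclic pattern, $\det P=A+B$, where $A=\prod_iP_{ii}$ and $B=(-1)^{d-1}\prod_iP_{i,i+1}$. Cover $\{A+B>0\}$ by the $2^{d-1}$ open subsets on which the diagonal entries have prescribed signs with $A>0$, and the $2^{d-1}$ on which the other entries have prescribed signs with $B>0$. Shrinking the entries whose signs are not prescribed retracts each set onto an orthant. Sets in the same family are disjoint, and sets in different families meet in an orthant. By the nerve theorem, $\{A+B>0\}$ is homotopy equivalent to the complete bipartite graph with $2^{d-1}$ vertices on each side. Its first Betti number is $(2^{d-1}-1)^2$. Negating a row gives the same for $\{A+B<0\}$, and \eqref{eq:morse} proves (iii).
\end{proof}

Part (ii) with unit targets is due to Trevi\~no \cite[Theorem 1.1]{Tre}.

\section{When does every orbit in a component converge?}\label{sec:global}

The closure of a component $\cG$ is the cone $(\Od\cap\cG)\overline\PD$, which consists of $\cG$ and all singular matrices. Condition (e) of Theorem~\ref{thm:global} can therefore be written in either of the forms
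\[
K\cap\overline\cG=\{0\},\qquad \Od\cap\cG\subset\cU.
\]

\begin{proposition}\label{prop:equivalence}
Conditions \textup{(a)--(e)} of Theorem~\ref{thm:global} are equivalent, and they imply its statement about the limit $\beta\to\infty$.
\end{proposition}

\begin{proof}
Assume (e). Then $f$ is continuous on the compact set $\Od\cap\cG$, so it has a minimum there. This gives (b) and (a). Also $\|\cL W\|\geq c\|W\|$ on $\overline\cG$ for some $c>0$. By Proposition~\ref{prop:known}(iii), the sublevel sets of $F_\beta|_\cG$ are bounded. Lemma~\ref{lem:dynamics}(i) gives (c) and (d).

If (e) fails, then $f(Q)=-\infty$ for some $Q\in\Od\cap\cG$, so (a) and (b) fail. By Lemma~\ref{lem:dynamics}(iii), the points of $\cG$ at which $F_\beta$ is below all critical values form a nonempty open set. An orbit starting there cannot converge to an equilibrium, and hence is unbounded. So (c) and (d) fail.

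For the last statement we use the usual comparison argument, as in \cite[Proposition 4.12]{Tre}. Let $W_\beta$ minimize $F_\beta$ on $\cG$, and hence on $\overline\cG$ by continuity. If $W^\circ\in\overline\cG$ solves $\cL W^\circ=y$ and has finite entropy, then
\[
0\leq\beta E(W_\beta)\leq S_N(W_\beta)-S_N(W^\circ).
\]
Such a $W^\circ$ exists by hypothesis. On $\overline\cG$ the loss grows quadratically and the entropy at most logarithmically. Hence $W_\beta$ is bounded for $\beta\geq1$, and $E(W_\beta)\to0$. Every limit point is thus a solution, with entropy at least $S_N(W^\circ)$.
\end{proof}

\begin{proposition}\label{prop:radon}
A subspace $K$ of dimension $k\geq1$ satisfying \textup{(e)} exists if and only if $d$ is even and $k\leq\rho(d)$.
\end{proposition}

\begin{proof}
We use the theorem of Adams, Lax and Phillips \cite{Ada,ALP}: the largest dimension of a subspace of $\Md$ whose nonzero elements are all invertible is $\rho(d)$. Thus (e) forces $k\leq\rho(d)$. It also forces $d$ to be even, since $\det(-H)=(-1)^d\det H$.

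Conversely, let $d$ be even, and let $K_0$ be such a subspace of dimension $\rho(d)\geq2$. The set $K_0\setminus\{0\}$ is connected, so it lies in one component of $\GLd$. After multiplying $K_0$ by a reflection if necessary, that component is not $\cG$. Any $k$-dimensional subspace of $K_0$ then satisfies (e).
\end{proof}

For example, in width two observe $W_{11}-W_{22}$ and $W_{12}+W_{21}$. The kernel consists of the multiples of rotations, so every orbit with negative determinant converges. The diagonal problem has the same number of measurements, but almost none of its orbits converge.

\section{Interpretation and open problems}

\subsection{Local and global selection}

The entropy can stably determine $\binom d2$ missing entries, and no more. This selection is always local. The kernel of an underdetermined completion problem contains a matrix of rank one, so the proof of Proposition~\ref{prop:equivalence} gives an open set of unbounded orbits in each component. Selection on a whole component requires other measurements, and allows at most $\rho(d)\leq2\log_2d+2$ unobserved directions.

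\subsection{Which patterns have sinks?}

Our results settle this question for staircase patterns, meaning those that are closed under moving up or to the right. If such a pattern contains the diagonal, then it contains $T$ and has sinks for an open set of data. If it misses $(i,i)$, then its last $d-i+1$ rows meet only $d-i$ columns. It then has no perfect matching, and every orbit is unbounded for all data.

In general, \eqref{eq:index-bound} requires any $j$ rows, and any $j$ columns, to contain at least $1+2+\cdots+j$ observed entries. We do not have a necessary and sufficient condition. Is the triangle, up to permutations of rows and columns, the only pattern of size $d(d+1)/2$ that can have a sink? Does a random pattern of density greater than $1/2$ have a sink for some data?

\subsection{Typical data and depth two}

Our sinks come from strongly graded data. We have not estimated their basins, or the probability that random triangular data admit one. Depth two is also left open, because Lemma~\ref{lem:inverse} and the boundary arguments use $N>2$.

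\section{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Proposition~\ref{prop:lower} and Lemma~\ref{lem:dynamics} give (i). For (ii), take the matrix of Corollary~\ref{cor:explicit}. It remains a nondegenerate local maximum when further entries are fixed at their values. Apply Lemma~\ref{lem:persistence} with $\ell=0$ and $t^2\geq\beta_*/\beta_0$. Taking $\Omega=T$ and $t=1$ instead proves the assertion about \eqref{eq:data}. For (iii), combine Lemma~\ref{lem:triangle}, Proposition~\ref{prop:equality} and Lemma~\ref{lem:persistence}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By Proposition~\ref{prop:reduction}, every index is at most $\dim\Od=n$, and $f$ attains a maximum on each component of $\cU\cap\cG$. By Proposition~\ref{prop:homotopy} there are $b_0(X\cap\cG)$ such components. If there are none, then $\cG$ has no equilibrium, and its orbits are unbounded by Lemma~\ref{lem:dynamics}(i). Proposition~\ref{prop:morse} gives (ii).
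\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Combine Propositions~\ref{prop:equivalence} and~\ref{prop:radon}.
\end{proof}

\end{document}
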